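\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\newcommand{\gall}{\gamma_{\mathrm{all}}}
\newcommand{\gone}{\gamma_{\mathrm{one}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Invariant Ellipsoids for Discrete-Time Systems:\\
Observer-Based versus Nonlinear Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear discrete-time plant under bounded disturbances, two Riccati equations are known to give the observer-based controller with the smallest invariant ellipsoid. This paper compares that design with strictly causal nonlinear controllers of any finite order. Their state update is arbitrary, the control is a linear function of their state, and the ellipsoid lies in the joint state space of plant and controller. If invariance must scale with the disturbance level, we prove that the observer-based design is exactly optimal in this class. If invariance is required at one known level only, it is not: a saturated observer gains a factor approaching $\sqrt2$ on first-order plants. We prove that the gain is nevertheless bounded by an absolute constant, independent of all dimensions, time scales and plant data. No such bound exists if the control may depend nonlinearly on the coordinates of the ellipsoid.
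\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} only the amplitude of a disturbance is known, a controller is naturally judged by a set that the closed-loop state cannot leave. Ellipsoids are the usual choice because they lead to Lyapunov equations and matrix inequalities \cite{boyd,abedor,nazin}. For linear controllers in continuous time, the resulting bound on the peak-to-peak gain was optimized in \cite{abedor,scherer}.

For the trace criterion, sub-optimal output-feedback designs were given in \cite{topunov,khlebnikov}. Optimal gains were found by Peregudin and Furtat \cite{furtat} in continuous time, and by Dogadin, Peregudin and Shirokih \cite[Theorem~6]{source} in discrete time. Later work treats periodic systems \cite{periodic} and certifies the search over the scalar design parameter for state feedback \cite{dinh}.

These results compare linear controllers with one another, and \cite{source} optimizes the two gains of an observer-based structure. They do not say whether a nonlinear controller has a smaller invariant ellipsoid. Related problems point both ways. Nonlinear feedback can be strictly better in $\ell_1$ control \cite{stoorvogel} and in quadratic stabilization of uncertain systems \cite{petersen}. On the other hand, linear maps are optimal for one-step estimation under two ellipsoidal constraints \cite{melkman,foucart}. Output feedback has a difficulty that estimation alone does not. Control and estimation each produce an S-procedure multiplier, and a linear controller needs the two to coincide.

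We study strictly causal controllers of any finite order with an arbitrary state update, in which the control is a linear function of the controller state. The only assumption on the plant is that the disturbance enters the state equation. The paper contains three results.
\begin{itemize}
\item If the ellipsoid, scaled by $r$, must be invariant under disturbances of amplitude $r$ for every $r\ge0$, then no such controller improves on the observer-based optimum. This extends \cite[Theorem~6]{source} from two gain matrices to the whole nonlinear class.
\item If only unit-bounded disturbances are considered, the observer-based optimum is within an absolute factor of the nonlinear one. Our proof gives the crude value $10^4$.
\item That factor cannot be smaller than $\sqrt2$. It is unbounded, already for second-order plants, if the control may be a nonlinear function of the coordinates of the ellipsoid.
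\end{itemize}
The first two results are inclusions of ellipsoids, so they are not tied to the trace criterion. All three concern invariant ellipsoids and not the exact reachable set.

\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $|v|_W^2\doteq v^\top W^{-1}v$ for $W\succ0$. We write $\rho$ for the spectral radius, $\sigma_2$ for the second largest singular value, and $\dagger$ for the pseudoinverse. The ellipsoid with matrix $W\succeq0$ is $\{W^{1/2}v \mid |v|\le1\}$, and its \emph{size} is $\sqrt{\tr W}$. A superscript $+$ marks the next time step.

\section{Invariant Ellipsoids for Nonlinear Controllers}

The plant is
\begin{equation}\label{plant}
\begin{cases}
x_{k+1}=Ax_k+B_1w_k+B_2u_k,\\
y_k=C_1x_k+D_1w_k,\\
z_k=C_2x_k+D_2u_k,
\end{cases}
\end{equation}
with state $x_k\in\R^n$, control $u_k$, disturbance $w_k$, measurement $y_k$ and regulated output $z_k$. All matrices are real, and $B_1\ne0$ throughout. Put $C_z\doteq[\,C_2\;\;D_2\,]$.

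The observer-based controller with gains $K,L$ is
\begin{equation}\label{linear}
\hat x_{k+1}=A\hat x_k+B_2u_k+L(C_1\hat x_k-y_k),\qquad u_k=K\hat x_k .
\end{equation}
Let $A_c,B_c$ be the state and input matrices of the closed loop $\mathrm S_{KL}$ in the coordinates $(x,\hat x)$. Call $(K,L,\alpha)$ \emph{admissible} if $\rho^2(A_c)<\alpha<1$. In that case the equation
\begin{equation}\label{lyap}
P_c=\frac1\alpha A_cP_cA_c^\top+\frac1{1-\alpha}B_cB_c^\top
\end{equation}
defines an invariant ellipsoid. Its image in the $(x,u)$-space has the matrix
$\Sigma(K,L,\alpha)\doteq\diag(I,K)P_c\diag(I,K)^\top$. The $\varepsilon(\alpha)$-norm of \cite{source} and its optimal value are
\[
\|\mathrm S_{KL}\|_{\varepsilon(\alpha)}^2\doteq\tr\big(C_z\Sigma(K,L,\alpha)C_z^\top\big),
\qquad
\glin\doteq\inf_{(K,L,\alpha)\text{ admissible}}\|\mathrm S_{KL}\|_{\varepsilon(\alpha)} .
\]
Our starting point is the main theorem of \cite{source}.

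\begin{theorem}[{\cite[Theorem 6]{source}}]\label{thm-known}
Let $(A,B_2)$ be stabilizable, $(C_1,A)$ detectable, $(A,B_1)$ controllable and $(C_2,A)$ observable, with $B_1D_1^\top=0$ and $C_2^\top D_2=0$. Fix $\alpha\in(0,1)$. Suppose that $P_\alpha,Q_\alpha\succ0$ and $K,L$ satisfy
\begin{align*}
P_\alpha&=\tfrac1\alpha(A+LC_1)P_\alpha A^\top+\tfrac1{1-\alpha}B_1B_1^\top,
&L&=-AP_\alpha C_1^\top\big(C_1P_\alpha C_1^\top+\tfrac\alpha{1-\alpha}D_1D_1^\top\big)^{-1},\\
Q_\alpha&=\tfrac1\alpha A^\top Q_\alpha(A+B_2K)+\tfrac1{1-\alpha}C_2^\top C_2,
&K&=-\big(B_2^\top Q_\alpha B_2+\tfrac\alpha{1-\alpha}D_2^\top D_2\big)^{-1}B_2^\top Q_\alpha A.
\end{align*}
Then $K,L$ minimize $\|\mathrm S_{KL}\|^2_{\varepsilon(\alpha)}$ over the controllers \eqref{linear}, and the minimum is
\[
J(\alpha)\doteq\tr(B_1^\top Q_\alpha B_1)+\tr\Big(KP_\alpha K^\top\big(\tfrac{1-\alpha}\alpha B_2^\top Q_\alpha B_2+D_2^\top D_2\big)\Big).
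\]
\end{theorem}

We enlarge \eqref{linear} to the class
\begin{equation}\label{nonlinear}
\xi_{k+1}=f(\xi_k,y_k),\qquad u_k=M\xi_k,\qquad \xi_k\in\R^q .
\end{equation}
The order $q\ge1$, the matrix $M$ and the map $f$ are arbitrary, and $f$ need not be continuous. A controller with a nonlinear output map also takes the form \eqref{nonlinear} once $u_k$ is appended to its state. Thus the linearity of $u=M\xi$ restricts the coordinates in which the invariant set must be an ellipsoid, and not the feedback law.

Let $\chi\doteq(x,\xi)$. A matrix $P\succ0$ of order $n+q$, or its ellipsoid, is \emph{invariant} for \eqref{plant}, \eqref{nonlinear} if
\begin{equation}\label{one}
|\chi|_P\le1,\quad |w|\le1\quad\Longrightarrow\quad|\chi^+|_P\le1 .
\end{equation}
It is \emph{invariant at all levels} if
\begin{equation}\label{all}
|\chi^+|_P\le\max\{|\chi|_P,|w|\}\qquad\text{for all }\chi,w .
\end{equation}
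Condition \eqref{all} says that, for every $r\ge0$, the ellipsoid scaled by $r$ is invariant under disturbances of amplitude $r$. It gives a bound proportional to the disturbance, as the $\varepsilon(\alpha)$-norm does. The two conditions coincide when $f$ is linear or positively homogeneous of degree one.

Put $\Sigma_P\doteq\diag(I,M)P\diag(I,M)^\top$. The image of the ellipsoid in the $z$-space has size $\sqrt{\tr(C_z\Sigma_PC_z^\top)}$. Let $\gone$ and $\gall$ be the infima of this size over $(q,f,M,P)$ subject to \eqref{one} and \eqref{all}, respectively. Then
\begin{equation}\label{easy}
\gone\le\gall\le\glin .
\end{equation}
For the second inequality, add $\eta I$, $\eta>0$, to the right-hand side of \eqref{lyap}. The solution $P\succ0$ satisfies $|\chi^+|_P^2\le\alpha|\chi|_P^2+(1-\alpha)|w|^2$ and tends to $P_c$ as $\eta\to0$.

\section{Main Results}

\subsection{Invariance at All Levels. Exact Optimality}

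The first result shows that neither additional states nor a nonlinear update can lower the optimal value. All proofs are given in the Appendix.

\begin{theorem}\label{thm-all}
Let $P\succ0$ be invariant at all levels for the plant \eqref{plant} with some controller \eqref{nonlinear}. Then for every $\kappa>1$ there is an admissible triple with
\[
\Sigma(K,L,\alpha)\preceq\kappa\,\Sigma_P .
\]
In particular, $\gall=\glin$.
\end{theorem}

If the hypotheses of Theorem~\ref{thm-known} hold for every $\alpha\in(0,1)$, it follows that $\gall^2=\inf_\alpha J(\alpha)$. The two Riccati equations then solve the minimization over all orders $q$, maps $f$, matrices $M$ and ellipsoids satisfying \eqref{all}.

\begin{remark}
Theorem~\ref{thm-all} needs no controllability, rank or orthogonality assumptions. Its conclusion does not involve $C_z$, so it applies to every continuous criterion that is monotone in $\Sigma_P$, such as the volume or the largest semi-axis. If $f$ is differentiable at the origin, one can pass from \eqref{all} to a linear controller by linearization. The theorem also covers maps where this is impossible, such as homogeneous switching laws.
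\end{remark}

\subsection{Invariance at One Level. Optimality up to an Absolute Constant}

Under \eqref{one} alone, the controller may exploit the known disturbance bound, and its behavior near the origin carries no information. Its advantage is still uniformly limited.

\begin{theorem}\label{thm-one}
There is an absolute constant $c$ with the following property. If $P\succ0$ is invariant for the plant \eqref{plant} with some controller \eqref{nonlinear}, then there is an admissible triple with
\[
\Sigma(K,L,\alpha)\preceq c^2\,\Sigma_P .
\]
In particular, $\gone\le\glin\le c\,\gone$. One may take $c=10^4$.
\end{theorem}

\begin{remark}
The difficult case is a slow mode that forces $\alpha$ close to one while the estimation error is fast. Using this $\alpha$ directly in the estimation inequality can cost a factor of order $1/(1-\alpha)$. The proof avoids this loss by changing the shape of the ellipsoid. It shows that the nonlinear controller can profit from only one slow direction, and then locates the time scale on which a linear observer can estimate that direction.
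\end{remark}

\subsection{Limits of Linear Optimality}

The last result shows that Theorem~\ref{thm-one} cannot be made exact, and that it needs the relation $u=M\xi$.

\begin{theorem}\label{thm-gap}
Among plants with the stabilizability, detectability, controllability, observability and orthogonality properties of Theorem~\ref{thm-known}, the following exist.
\begin{enumerate}
\item[(a)] For every $c_0<\sqrt2$, a first-order plant with $\glin>c_0\gone$.
\item[(b)] Second-order plants with arbitrarily large finite $\glin$, for which a first-order controller $\xi^+=f(\xi,y)$, $u=-2\sign\xi$ has an invariant ellipsoid in $(x,\xi)$ on which $z$ stays in a ball of size less than $17$.
\end{enumerate}
\end{theorem}

\section{Comparison with Known Results}

The plant behind Theorem~\ref{thm-gap}(a) is
\begin{equation}\label{ex}
x^+=ax+u+\eta w_1,\qquad y=x+w_2,\qquad z=x,\qquad a=3/\sqrt5,
\end{equation}
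where $w=(w_1,w_2)$ and $\eta>0$ is small. We use the controller
\begin{equation}\label{exc}
\xi^+=a\sat_{r-1}(y-\xi),\qquad u=-a\xi,
\end{equation}
where $\sat_{r-1}$ clips its argument to $[1-r,r-1]$. Saturated output injection was proposed in \cite{stubborn} to reject outliers. Here it discards estimates that the known bounds make unnecessary.

Take $\eta=0.04$ and $r=1.6$. The computation in the Appendix shows that the ellipse $\xi^2+(x-\xi)^2\le r^2$ is invariant and gives the values in Table~\ref{tab}. The Riccati design of \cite{source} is therefore not optimal among the controllers \eqref{nonlinear} at a single level. By Theorem~\ref{thm-all}, every ellipsoid that beats it must fail to scale with the disturbance.

\begin{table}[h]
\centering
\caption{Size of the output ellipsoid for the plant \eqref{ex} with $\eta=0.04$}
\label{tab}
\begin{tabular}{lll}
\toprule
Controller & Invariance & Size\\
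\midrule
Observer-based design \cite{source} & all levels & at least $3$\\
Any controller \eqref{nonlinear} (Theorem~\ref{thm-all}) & all levels & at least $3$\\
Saturated controller \eqref{exc} & one level & $1.6\sqrt2<2.27$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have compared the observer-based invariant-ellipsoid design with strictly causal nonlinear controllers whose output is linear in their state. The design is exactly optimal when invariance is required at all disturbance levels, and optimal up to an absolute constant when it is required at one level. The best constant lies between $\sqrt2$ and $10^4$. The upper value establishes uniformity but is too large for numerical use, and the sharp value remains open.

\section*{Appendix}

Two standard facts are used repeatedly. First, for $W,W'\succ0$ and any matrix $T$,
\begin{equation}\label{dual}
|Tv|_{W'}\le|v|_W\ \text{ for all }v\quad\Longleftrightarrow\quad TWT^\top\preceq W' .
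\end{equation}
The second is Yuan's lemma \cite{yuan}: if quadratic forms on a finite-dimensional real space satisfy $q_0\le\max\{q_1,q_2\}$ everywhere, then $q_0\le(1-\beta)q_1+\beta q_2$ for some $\beta\in[0,1]$.

The variations of state and disturbance that the measurement does not detect form the subspace
\[
\cH\doteq\{(e,b)\mid C_1e+D_1b=0\}.
\]
For $h=(e,b)\in\cH$ we write $e^+\doteq Ae+B_1b$. We also put $\mathcal A\doteq[\,A\;\;B_2M\,]$.

\subsection*{A. Lemma 1}

This lemma produces linear gains from two inequalities with a common multiplier. It is a covariance form of the classical separation argument, written without regularity assumptions.

\begin{lemma}\label{lem-lin}
Let $P\succ0$ have upper-left $n\times n$ block $X$, and let $S\succ0$ satisfy $\diag(S,0)\preceq P$. Suppose that for some $\beta\in(0,1]$ and $g\ge1$,
\begin{align}
|\mathcal A\chi+B_1w|_X^2&\le(1-\beta)|\chi|_P^2+g\beta|w|^2&&\text{for all }\chi,w,\label{C}\\
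|e^+|_S^2&\le(1-\beta)|e|_S^2+g\beta|b|^2&&\text{for all }(e,b)\in\cH.\label{E}
\end{align}
Then for every $\kappa>g$ there is an admissible triple with $\Sigma(K,L,\alpha)\preceq\kappa\Sigma_P$.
\end{lemma}

\begin{proof}
Choose $\alpha$ with $g\beta/\kappa<1-\alpha<\beta$, and multiply $P,X,S$ by $\kappa$. We must now achieve $\Sigma(K,L,\alpha)\preceq\Sigma_P$. Inequalities \eqref{C} and \eqref{E} hold with coefficients strictly smaller than $\alpha$ and $1-\alpha$. This remains true if $S$ is multiplied by a factor slightly below one, so we may assume $S\prec X$. By \eqref{dual},
\begin{equation}\label{strictC}
\tfrac1\alpha[\,A\;\;B_2\,]\Sigma_P[\,A\;\;B_2\,]^\top+\tfrac1{1-\alpha}B_1B_1^\top+\eta I\prec X
\end{equation}
for all small $\eta>0$.

Let $T=[\,A\;\;B_1\,]$ and $U=[\,C_1\;\;D_1\,]$. For $S'\succ0$ define
\[
W=\diag\big(\tfrac1\alpha S',\tfrac1{1-\alpha}I\big),\qquad
L=-TWU^\top(UWU^\top)^\dagger,\qquad
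\mathcal R(S')=(T+LU)W(T+LU)^\top .
\]
Then
\begin{equation}\label{orth}
(T+LU)WU^\top=0 .
\end{equation}
Hence $\mathcal R(S')\preceq(T+L'U)W(T+L'U)^\top$ for every $L'$, which shows that $\mathcal R$ is monotone. It is continuous on $S'\succ0$ because $UWU^\top$ has constant rank. Moreover, $T+LU$ is the $|\cdot|_W$-orthogonal projection onto $\cH=\ker U$ followed by $T$. The strict form of \eqref{E} and \eqref{dual} therefore give $\mathcal R(S)\prec S$.

Fix $\eta>0$ satisfying \eqref{strictC} and $\mathcal R(S)+\eta I\preceq S$. Starting from $S$, the iteration $S'\mapsto\mathcal R(S')+\eta I$ decreases to a matrix $S_*$ with
\[
\eta I\preceq S_*=\mathcal R(S_*)+\eta I\preceq S .
\]
Take $W$ and $L$ corresponding to $S_*$. Put $\hat X=X-S_*\succ0$ and $K=\Sigma_{ux}\hat X^{-1}$, where $\Sigma_{ux}$ is the lower-left block of $\Sigma_P$. Since $\Sigma_P-\diag(S_*,0)\succeq0$, a Schur complement gives
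\[
\Sigma_*\doteq\begin{bmatrix}X&\hat XK^\top\\K\hat X&K\hat XK^\top\end{bmatrix}\preceq\Sigma_P .
\]

In the coordinates $(\hat x,e)$ with $e=x-\hat x$, the loop \eqref{plant}, \eqref{linear} is
\[
\hat x^+=(A+B_2K)\hat x-LU\begin{bmatrix}e\\w\end{bmatrix},\qquad
e^+=(T+LU)\begin{bmatrix}e\\w\end{bmatrix}.
\]
Evaluate the right-hand side of \eqref{lyap} at $\diag(\hat X,S_*)$ in these coordinates. The off-diagonal block vanishes by \eqref{orth}, and the lower block is $\mathcal R(S_*)\prec S_*$. Also by \eqref{orth}, $LUWU^\top L^\top=TWT^\top-\mathcal R(S_*)$. The upper block is thus
\[
\tfrac1\alpha[\,A\;\;B_2\,]\Sigma_*[\,A\;\;B_2\,]^\top+\tfrac1{1-\alpha}B_1B_1^\top+\eta I-S_*\prec\hat X
\]
by \eqref{strictC}. So $\diag(\hat X,S_*)\succ0$ satisfies the strict Lyapunov inequality. Consequently $\rho^2(A_c)<\alpha$, and this matrix dominates the solution of \eqref{lyap}. Passing to $(x,u)=(\hat x+e,K\hat x)$ gives $\Sigma(K,L,\alpha)\preceq\Sigma_*\preceq\Sigma_P$.
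\end{proof}

\subsection*{B. Lemma 2}

In Appendices B--F, $P$ satisfies \eqref{one}. We give $\R^{n+q}$ the inner product $\ip{\chi}{\chi'}=\chi^\top P^{-1}\chi'$ and the norm $\|\cdot\|=|\cdot|_P$. Adjoints (denoted by $*$), singular values and inequalities between operators refer to this inner product. The disturbance space keeps its Euclidean structure.

We identify $e\in\R^n$ with $(e,0)$. Then $\|e\|=|e|_S$, where $S^{-1}$ is the upper-left block of $P^{-1}$, and $\diag(S,0)\preceq P$ by \eqref{dual}. Let $\Pi$ be the orthogonal projector with kernel $\{0\}\times\R^q$. It preserves the $x$-component, and $\|\Pi(x,\xi)\|=|x|_X$. Define
\[
F\chi\doteq\Pi(\mathcal A\chi,0),\qquad Gw\doteq\Pi(B_1w,0).
\]
Whatever $f$ is, $\Pi\chi^+=F\chi+Gw$, and the left-hand side of \eqref{C} equals $\|F\chi+Gw\|^2$.

Let $\mathcal J_c(g)$ and $\mathcal J_e(g)$ be the sets of $\beta\in[0,1]$ for which \eqref{C} and \eqref{E}, respectively, hold with these $P$ and $S$. Both sets grow with $g$. For $v=(\chi,w)$ and $h=(e,b)$ put
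\[
\Delta(v)=\|\chi\|^2-g|w|^2,\qquad\Delta(h)=\|e\|^2-g|b|^2 .
\]
Part (a) below is an asymmetric version of the indistinguishability argument of optimal recovery \cite{melkman}.

\begin{lemma}\label{lem-two}
\begin{enumerate}
\item[(a)] Let $h\in\cH$, and let $\chi^+(t)$ be the successor of the state $\chi+te$ under the disturbance $w+tb$. If $t$ is the zero-mean random variable with two values $t_1<0<t_2$, then
\begin{equation}\label{two}
\|F\chi+Gw\|^2+|t_1t_2|\,\|e^+\|^2\le\mathbb E\,\|\chi^+(t)\|^2 .
\end{equation}
\item[(b)] For all $v$ and all $h\in\cH$,
\begin{equation}\label{max}
\|F\chi+Gw\|\le\max\{\|\chi\|,|w|\},\qquad\|e^+\|\le\max\{\|e\|,|b|\}.
\end{equation}
For $g\ge1$, the sets $\mathcal J_c(g)$ and $\mathcal J_e(g)$ are nonempty closed intervals, and $0\notin\mathcal J_c(g)$.
\item[(c)] If these intervals are disjoint, there are $v$ and $h\in\cH$ with $\Delta(v)=-\Delta(h)\ne0$ and
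\begin{equation}\label{bad}
\|\chi\|^2+\|e\|^2=g(|w|^2+|b|^2)=1<\|F\chi+Gw\|^2+\|e^+\|^2 .
\end{equation}
If $\mathcal J_e(g)$ lies to the left of $\mathcal J_c(g)$, they can be chosen with $\Delta(h)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Neither $\xi$ nor $y$ depends on $t$, so $\chi^+(t)=\chi^+(0)+te^+$. Now use $\mathbb Et=0$, $\mathbb Et^2=|t_1t_2|$ and $\|\chi^+(0)\|\ge\|\Pi\chi^+(0)\|$.

(b) Both inequalities are homogeneous, so we may assume that their right-hand sides equal one. The first follows from \eqref{one}. The second follows from \eqref{one} and \eqref{two} with $v=0$ and $t=\pm1$. By Yuan's lemma, $\mathcal J_c(1)$ and $\mathcal J_e(1)$ are nonempty. The defining inequalities are affine in $\beta$, so the sets are closed intervals. Finally, \eqref{C} with $\beta=0$ would force $B_1=0$.

(c) Take $\beta$ strictly between the intervals, together with $v$ and $h$ violating \eqref{C} and \eqref{E} at this $\beta$. The right-hand sides are $\|\chi\|^2-\beta\Delta(v)$ and $\|e\|^2-\beta\Delta(h)$. One inequality is restored by increasing $\beta$ and the other by decreasing it. So $\Delta(v)$ and $\Delta(h)$ are nonzero with opposite signs, and the positive one belongs to the left interval. Rescale $v$ and $h$ separately to obtain the equalities in \eqref{bad}, and add the two violated inequalities.
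\end{proof}

\subsection*{C. Proof of Theorem \ref{thm-all}}

\begin{proof}
Let $g=1$, suppose that the two intervals are disjoint, and take $v,h$ from Lemma~\ref{lem-two}(c). We choose two points by solving a quadratic equation, as in the rank-one decomposition of \cite{sturm}. The polynomial
\[
t\mapsto\|\chi+te\|^2-|w+tb|^2
\]
has leading coefficient $\Delta(h)\ne0$ and constant term $-\Delta(h)$. Its roots are therefore real, with $t_1t_2=-1$. At each root, \eqref{all} gives $\|\chi^+(t_i)\|\le\|\chi+t_ie\|$. By \eqref{two},
\[
\|F\chi+Gw\|^2+\|e^+\|^2\le\mathbb E\,\|\chi+te\|^2=\|\chi\|^2+\|e\|^2=1,
\]
which contradicts \eqref{bad}. So the intervals share a point, and it is positive by Lemma~\ref{lem-two}(b). Lemma~\ref{lem-lin} gives the inclusion. Letting $\kappa\to1$ and using \eqref{easy} yields $\gall=\glin$.
\end{proof}

\subsection*{D. Lemma 3}

The proof of Theorem~\ref{thm-one} uses the rate
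\begin{equation}\label{delta}
\delta\doteq\min\{1-\sigma_2(F),\,\delta_+,\,\delta_-\},\qquad
\delta_\pm\doteq\min_{p\in\ran\Pi,\ \|p\|=1}\|F^*p\mp p\| .
\end{equation}
The numbers $\delta_\pm$ quantify the Hautus test at $\pm1$. For $\beta_c\in\mathcal J_c(1)$ we have $\|F\|^2\le1-\beta_c$, and hence
\begin{equation}\label{deltabound}
0<\beta_c/2\le1-\|F\|\le\delta\le1 .
\end{equation}
The next lemma shows that a bounded change of the ellipsoid gives contraction at a rate proportional to $\delta$.

\begin{lemma}\label{lem-control}
There is a self-adjoint operator $Y$ with $0\preceq Y\preceq I$ and
\[
F(I+Y)F^*\preceq\Pi(I+Y)\Pi-\tfrac{\delta}{512}\Pi .
\]
\end{lemma}

\begin{proof}
Note that $F=\Pi F$ and $FF^*\preceq\Pi$. Replacing $F$ by $-F$ changes neither $\delta$ nor the claim. Let $\ell=\lceil16/\delta\rceil\le17/\delta$.

Suppose first that $\|F^{2\ell}\|^2\le3/4$. Take $Y=\frac1{2\ell}\sum_{j=0}^{2\ell-1}F^j\Pi(F^*)^j$. Then $Y=\Pi Y\Pi$ and
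\[
FYF^*=Y-\tfrac1{2\ell}\big(\Pi-F^{2\ell}\Pi(F^*)^{2\ell}\big)\preceq Y-\tfrac1{8\ell}\Pi ,
\]
which suffices.

Otherwise there is a unit vector $a_0$ such that $a_j=F^ja_0$ satisfies $3/4<\|a_j\|^2\le1$ for $j\le2\ell$. The map $F$ multiplies areas of parallelograms by at most $\|F\|\sigma_2(F)\le1-\delta$. For $\ell\le j\le2\ell$, the vectors $a_\ell$ and $a_j$ thus span an area of at most $(1-\delta)^\ell\le\exp(-16)$. It follows that $|\ip{a_\ell}{a_j}|>1/2$.

After a change of sign of $F$, we may assume $\ip{a_\ell}{a_{\ell+1}}>1/2$. Then $\|a_{j+1}-a_j\|\le\|a_{\ell+1}-a_\ell\|<1$ for $j\ge\ell$. So $\ip{a_\ell}{a_j}$ cannot change sign on $\ell\le j\le2\ell$, and $\sum_{j=\ell}^{2\ell-1}a_j$ has norm at least $\ell/2$. Normalizing this sum and telescoping, we get a unit vector $r\in\ran\Pi$ with
\[
\|r-Fr\|\le4/\ell\le\delta/4 .
\]

Let $p_1\in\ran\Pi$ be a unit leading left singular vector of $F$ with $\ip{p_1}{r}\ge0$. Since $\sigma_2(F)^2\le1-\delta$,
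\begin{equation}\label{sv}
FF^*\preceq\Pi-\delta(\Pi-p_1p_1^*).
\end{equation}
We have $\|F^*r\|\ge\ip{r}{Fr}\ge1-\delta/4$. Evaluating \eqref{sv} at $r$ therefore gives $\ip{p_1}{r}^2\ge1/2$.

The map $\Pi-F$ from $\R^{n+q}$ to $\ran\Pi$ has adjoint $p\mapsto p-F^*p$, which is bounded below by $\delta$. So it has a right inverse of norm at most $1/\delta$, and there is $r'$ with
\[
(\Pi-F)r'=\delta p_1-5(r-Fr),\qquad\|r'\|\le9/4 .
\]
The vector $\phi=5r+r'$ then satisfies
\[
F\phi=\Pi\phi-\delta p_1,\qquad\|\phi\|\le8,\qquad\ip{p_1}{\phi}\ge5/\sqrt2-9/4\ge1 .
\]
Take $Y=\phi\phi^*/256$. For $p=\zeta p_1+p'\in\ran\Pi$ with $p'\perp p_1$,
\[
\ip{\phi}{p}^2-\ip{F\phi}{p}^2=2\delta\zeta\ip{\phi}{p}-\delta^2\zeta^2
\ge\delta\big(\zeta^2-16|\zeta|\,\|p'\|\big)\ge\delta\big(\tfrac12\zeta^2-128\|p'\|^2\big).
\]
Divide by $256$ and add $\|p\|^2-\|F^*p\|^2\ge\delta\|p'\|^2$, which is \eqref{sv}. The sum is at least $\delta\|p\|^2/512$. This proves the claim on $\ran\Pi$, and both sides vanish on $\ker\Pi$.
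\end{proof}

\subsection*{E. Lemma 4}

The matching result for estimation is the main step. On $\cH$ define the norm $N=N(h)$ by
\[
N^2\doteq\delta(\|e\|^2+|b|^2).
\]

\begin{lemma}\label{lem-est}
There is a quadratic form $\Phi\ge\|\cdot\|^2$ on $\R^n$ such that
\[
\Phi(e^+)\le(1-\delta/8)\,\Phi(e)+8820\,N^2\qquad\text{on }\cH .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a one-step bound.} We claim that every unit vector $p$ with $\|Fp\|\ge1-\delta$ gives
\begin{equation}\label{step}
\|e^+\|^2\le R+4\delta|b|^2\ \text{ on }\cH,\qquad R\doteq\max\{\|e\|^2,\,4|\ip{p}{e}|\,|b|\}.
\end{equation}
For $b=0$ this follows from \eqref{max}. Otherwise assume $|b|=1$ and $\ip{p}{e}\ge0$, by homogeneity and a change of sign. If $R\ge1$, then \eqref{max} applies again.

Let $R<1$. By the intermediate value theorem there is $t\in[1/2,1]$ with
\[
(1-t)R=2\lambda\ip{p}{e},\qquad\lambda\doteq\sqrt{1-tR}.
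\]
Then
\[
\|\lambda p-e\|^2\le1-tR-(1-t)R+R=1,\qquad
\|\lambda p+te\|^2\le1-tR+t(1-t)R+t^2R=1 .
\]
Apply \eqref{two} and \eqref{one} with $\chi=\lambda p$, $w=0$, $t_1=-1$ and $t_2=t$. This gives
\[
t\|e^+\|^2\le1-\lambda^2(1-\delta)^2\le tR+2\delta,
\]
and \eqref{step} follows.

\emph{Step 2: one slow coordinate.} If $\delta=1-\sigma_2(F)$, then for each $e$ we can choose $p\perp e$ in the span of the two leading right singular vectors. In this case let $s$ be the zero functional on $\R^n$.

Otherwise there are a unit vector $p\in\ran\Pi$ and a sign $\iota$ with $\|F^*p-\iota p\|=\delta$. Then $\|Fp\|\ge|\ip{F^*p}{p}|\ge1-\delta$. By \eqref{max}, $\|F^*p\|+|G^*p|\le1$, so $|G^*p|\le\delta$. Put $s(e)=\ip{p}{e}/\sqrt\delta$. Since $\ip{p}{e^+}=\ip{p}{Fe+Gb}$,
\[
|s(e^+)-\iota s(e)|\le\sqrt\delta\,(\|e\|+|b|).
\]
For the rest of this proof we replace $e^+$ by $\iota e^+$, which does not change the value of any quadratic form at $e^+$.

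Write $s=s(e)$ and $s^+=s(e^+)$, and use the same convention for quadratic forms. In both cases the following hold on $\cH$:
\begin{gather}
\delta^2s^2\le\delta\|e\|^2\le N^2,\qquad(s^+-s)^2\le2N^2,\label{h1}\\
\|e^+\|^2\le\max\{\|e\|^2,\,4|s|N\}+4N^2 .\label{h2}
\end{gather}
For $\tau\in[\delta,1]$, Young's inequality and \eqref{h1} also give
\begin{equation}\label{h3}
\tau(s^+)^2\le\tau s^2+\tau^2s^2+4N^2 .
\end{equation}

\emph{Step 3: an alternative at each time scale.} Say that $\tau\in[\delta,1]$ has \emph{type I} if there is a quadratic form $\Psi$ with
\[
\Psi\ge\tau s^2\ \text{ on }\R^n,\qquad\Psi^+\le(1-\tau/4)\Psi+180N^2\ \text{ on }\cH .
\]
Say that it has \emph{type II} if there is a quadratic form $\Omega\ge0$ with
\[
\Omega+24\tau s^2\ge\|e\|^2\ \text{ on }\R^n,\qquad\Omega^+\le(1-\delta/2)\Omega+\tau^2s^2+180N^2\ \text{ on }\cH .
\]
Type I bounds the slow coordinate, and type II bounds the whole error in terms of that coordinate. By \eqref{h1} and \eqref{h3}, $\tau=\delta$ has type I with $\Psi=\delta s^2$. We show that every $\tau$ has at least one of the two types.

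Since $4|s|N\le\tau s^2+4N^2/\tau$, Yuan's lemma applied to \eqref{h2} gives $\nu\in[0,1]$ with
\begin{equation}\label{nu}
\|e^+\|^2\le(1-\nu)\|e\|^2+\nu\tau s^2+4(1+\nu/\tau)N^2 .
\end{equation}
If $\nu\le\tau$, then $\|e^+\|^2\le(1-\delta)\|e\|^2+\tau^2s^2+9N^2$ by \eqref{h1}, so $\tau$ has type II with $\Omega=\|e\|^2$. In particular, $\tau=1$ always has type II.

Now let $\nu>\tau$ and $\theta=\tau/\nu<1$. Multiplying \eqref{nu} by $\theta$ gives
\begin{equation}\label{theta}
\theta\|e^+\|^2\le(\theta-\tau)\|e\|^2+\tau^2s^2+4(1+\theta)N^2 .
\end{equation}
On the subspace $\cH_0=\{h\in\cH\mid s=0\}$, add $1-\theta$ times \eqref{h2} to obtain
\[
\|e^+\|^2\le(1-\tau)\|e\|^2+8N^2 .
\]
Give $\R^n\times\cH$ the squared norm $(1-\tau)\|x\|^2+8N(h)^2$. The last inequality says that $(e,h)\mapsto e^+$ is a contraction on the subspace $\{(e,h)\mid h=(e,b)\in\cH_0\}$. Extend it by zero on the orthogonal complement. We get linear maps $\Lambda,\Gamma$ with
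\[
\|\Lambda x+\Gamma h\|^2\le(1-\tau)\|x\|^2+8N(h)^2\qquad\text{for all }x\in\R^n,\ h\in\cH,
\]
and with $e^+=\Lambda e+\Gamma h$ on $\cH_0$.

The linear map $h\mapsto e^+-\Lambda e-\Gamma h$ vanishes when $s=0$, so it is $s$ times a fixed vector. Since $\|\Lambda\|<1$, that vector can be written as $(I-\Lambda)d$ with $d\in\R^n$. Put $\tilde e=e-sd$ and $\tilde e^+=e^+-s^+d$. Then
\[
\tilde e^+=\Lambda\tilde e+\Gamma h-(s^+-s)d .
\]
Young's inequality with weights $1+\tau/2$ and $1+2/\tau$ yields
\begin{equation}\label{tilde}
\|\tilde e^+\|^2\le(1-\tau/2)\|\tilde e\|^2+\big(12+6\|d\|^2/\tau\big)N^2 .
\end{equation}

If $\|d\|^2\le12\tau$, then $\tau$ has type II with $\Omega=2\|\tilde e\|^2$.

If $\|d\|^2>12\tau$, let $\omega=\tau/\|d\|^2<1/12$ and
\[
\Psi=\tau s^2+\theta\|e\|^2+24\omega\|\tilde e\|^2 .
\]
Adding \eqref{h3}, \eqref{theta} and $24\omega$ times \eqref{tilde} gives
\[
\Psi^+-\Psi\le2\tau^2s^2-\tau\|e\|^2-12\omega\tau\|\tilde e\|^2+180N^2 .
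\]
Because $sd=e-\tilde e$, we have
$3\tau^2s^2=3\omega\tau\|e-\tilde e\|^2\le\frac\tau2\|e\|^2+6\omega\tau\|\tilde e\|^2$. Hence
\[
\Psi^+-\Psi\le-\tau^2s^2-\tfrac\tau2\|e\|^2-6\omega\tau\|\tilde e\|^2+180N^2\le-\tfrac\tau4\Psi+180N^2 ,
\]
and $\tau$ has type I.

\emph{Step 4: two adjacent scales.} Let $\tau$ be the first term of type II in the sequence $\min\{2^j\delta,1\}$, $j=0,1,\dots$. Let $\tau'$ be the preceding term, or $\tau'=\delta$ if there is none. Then $\tau'$ has type I and $\tau'\ge\max\{\tau/2,\delta\}$.

Take $\Omega$ for $\tau$ and $\Psi$ for $\tau'$, and put $\Phi=\Omega+48\Psi$. Then $\Phi\ge\Omega+24\tau s^2\ge\|e\|^2$. Since $\tau^2s^2\le6\tau'\Psi$,
\[
\Phi^+\le(1-\delta/2)\Omega+48(1-\tau'/8)\Psi+49\cdot180N^2\le(1-\delta/8)\Phi+8820N^2 .\qedhere
\]
\end{proof}

\subsection*{F. Proof of Theorem \ref{thm-one}}

\begin{proof}
If $\mathcal J_c(9)$ and $\mathcal J_e(9)$ intersect, Lemma~\ref{lem-lin} gives the claim with any $c>3$.

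Suppose that $\mathcal J_e(9)$ lies to the left of $\mathcal J_c(9)$. Lemma~\ref{lem-two}(c) gives $v,h$ satisfying \eqref{bad}, with $|w|\le1/3$ and $3|b|<\|e\|$. The equation $\|\chi+te\|^2=1$ reads
\[
\|e\|^2t^2+2\ip{\chi}{e}t-\|e\|^2=0,
\]
so its roots satisfy $t_1t_2=-1$. Also $|t_i|\,\|e\|\le1+\|\chi\|\le2$, and therefore $|w+t_ib|\le1$. Now \eqref{one} and \eqref{two} contradict \eqref{bad}.

It remains to treat the case in which $\mathcal J_c(9)$ lies to the left of $\mathcal J_e(9)$. Choose $\beta_c\in\mathcal J_c(1)$ and $\beta_e\in\mathcal J_e(1)$, so that $0<\beta_c<\beta_e\le1$. Put
\[
\mu=\min\{\delta,\beta_e\},\qquad\beta=\mu/1536,\qquad g=18000\cdot1536 .
\]
Thus $g\beta=18000\mu$, and $\beta_c\le2\mu$ by \eqref{deltabound}. We construct $P'$ and $S'$ that satisfy \eqref{C} and \eqref{E} with these $\beta$ and $g$.

\emph{Control.} Since $\beta_c\in\mathcal J_c(1)$ and both $F$ and $G$ map into $\ran\Pi$, duality gives
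\[
FF^*+\tfrac1{2\mu}GG^*\preceq\tfrac1{1-\beta_c}FF^*+\tfrac1{\beta_c}GG^*\preceq\Pi .
\]
Add the inequality of Lemma~\ref{lem-control} and put $Z=2I+Y\preceq3I$. We obtain
\[
FZF^*+\tfrac1{2\mu}GG^*\preceq\Pi Z\Pi-\tfrac\delta{512}\Pi\preceq(1-\beta)\Pi Z\Pi .
\]
The matrix $P'=ZP$ is symmetric and satisfies $P\preceq P'\preceq3P$ in the usual matrix order. Multiplying the last display on the right by $P$ turns it into the matrix inequality
\[
FP'F^\top+\tfrac1{2\mu}GG^\top\preceq(1-\beta)\Pi P'\Pi^\top .
\]
Its upper-left block gives
\[
\tfrac1{1-\beta}\mathcal AP'\mathcal A^\top+\tfrac1{2\mu}B_1B_1^\top\preceq X',
\]
where $X'$ is the upper-left block of $P'$. By \eqref{dual} and $2\mu\le g\beta$, the matrix $P'$ satisfies \eqref{C}.

\emph{Estimation.} If $\beta_e\le\delta$, then $\mu=\beta_e$ and $S'=S$ satisfies \eqref{E}. Otherwise $\mu=\delta$. Take $\Phi$ from Lemma~\ref{lem-est} and define $S'\succ0$ by
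\[
|e|_{S'}^2=\Phi(e)+9000\,\frac{\delta}{\beta_e}\|e\|^2 .
\]
On $\cH$ we have $\|e^+\|^2-\|e\|^2\le\beta_e(|b|^2-\|e\|^2)$, and so
\[
|e^+|_{S'}^2-|e|_{S'}^2\le-\tfrac\delta8\Phi(e)-180\delta\|e\|^2+17820\delta|b|^2\le-\beta|e|_{S'}^2+g\beta|b|^2 .
\]
This is \eqref{E}.

In both cases $S'\preceq S$, so $\diag(S',0)\preceq P'$. Lemma~\ref{lem-lin} with $\kappa=3\cdot10^7>g$ gives an admissible triple with
\[
\Sigma(K,L,\alpha)\preceq\kappa\Sigma_{P'}\preceq10^8\,\Sigma_P .
\]
Together with \eqref{easy}, this proves the theorem.
\end{proof}

\subsection*{G. Proof of Theorem \ref{thm-gap}}

\begin{proof}
(a) Theorem~\ref{thm-known} applies to \eqref{ex} for every $\alpha\in(0,1)$. Here $Q_\alpha=1/(1-\alpha)$, $K=-a$, and $P_\alpha$ is the positive solution of
\[
P_\alpha=\frac{a^2P_\alpha}{\alpha+(1-\alpha)P_\alpha}+\frac{\eta^2}{1-\alpha}.
\]
This equation implies $\alpha+(1-\alpha)P_\alpha\ge a^2$. Therefore
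\[
J(\alpha)\ge\frac{a^2P_\alpha}{\alpha}\ge\frac{a^2(a^2-\alpha)}{\alpha(1-\alpha)}
=9+\frac{9(\alpha-3/5)^2}{\alpha(1-\alpha)},
\]
and $\glin\ge3$.

Now apply \eqref{exc} with $r\in(3/2,3)$, and put $e=x-\xi$. If $|e|\le r$ and $|w_2|\le1$, then
\[
|e-\sat_{r-1}(e+w_2)|\le1 .
\]
This is clear without saturation. Under upper saturation we have $r-2\le e\le r$, and lower saturation is symmetric. Since $x^+=ae+\eta w_1$, it follows that $|\xi^+|\le a(r-1)$ and $|x^+-\xi^+|\le a+\eta$.

The ellipse $\xi^2+e^2\le r^2$ is thus invariant if $a^2(r-1)^2+(a+\eta)^2\le r^2$, that is, if
\[
2a\eta+\eta^2\le\tfrac45\big(r-\tfrac32\big)(3-r).
\]
For each $r$ this holds for small $\eta>0$, and it holds for $r=1.6$, $\eta=0.04$. The largest value of $|z|$ on the ellipse is $r\sqrt2$. Hence $\gone\le r\sqrt2$, and $3/(r\sqrt2)\to\sqrt2$ as $r\to3/2$.

(b) For $0<\eta\le1/21$, the plant
\[
x_1^+=(1-\eta)x_1+\eta w_1,\qquad x_2^+=x_2+u+w_2,\qquad y=x_2,\qquad z=(x_1,\sqrt\eta\,x_2,u)
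\]
has the required structural properties, and $\glin$ is finite. Every linear closed loop has the eigenvalue $1-\eta$, so admissibility forces $1-\alpha<2\eta$. Expand \eqref{lyap} as a series and keep only the impulse response from $w_2$, which starts at $x_2=1$. This gives
\[
\|\mathrm S_{KL}\|_{\varepsilon(\alpha)}^2\ge\frac1{2\eta}\sum_{k\ge0}\big(\eta x_{2,k}^2+u_k^2\big).
\]
The sum is at least the optimal linear-quadratic cost $\vartheta>0$ of the integrator. This cost solves $\vartheta^2=\eta(1+\vartheta)$, so $\vartheta\ge\sqrt\eta$. Thus $\glin^2\ge1/(2\sqrt\eta)$, which is unbounded as $\eta\to0$.

Take the controller $\xi^+=y-2\sign\xi$, $u=-2\sign\xi$, and put $e=x_2-\xi$. Then $e^+=w_2$ and $x_2\sign\xi\ge|x_2|-2|e|$. For $|w|\le1$ it follows that
\[
(x_2^+)^2+(e^+)^2\le x_2^2-2|x_2|+8|e|+10\le x_2^2-2|x_2|+\tfrac12e^2+42 .
\]
Define
\[
V=\tfrac12x_1^2+\tfrac{\eta}{84}(x_2^2+e^2).
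\]
If $V\le1$, then $|x_2|\le\sqrt{84/\eta}\le2/\eta$, so the preceding bound is at most $(1-\eta)(x_2^2+e^2)+42$. By convexity, $(x_1^+)^2\le(1-\eta)x_1^2+\eta$. Hence $V^+\le(1-\eta)V+\eta\le1$, and the ellipsoid $V\le1$ is invariant. On it $|z|^2\le2+84+4=90$, so $z$ lies in a ball in $\R^3$ of size $\sqrt{270}<17$.
\end{proof}

\end{document}
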